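\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\src}{\mathit{src}}
\newcommand{\dst}{\mathit{dst}}
\newcommand{\PO}{\mathit{PO}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\fin}{\mathit{fin}}

\title{On inclusion up to interleaving in \{P,T,A\}-Time Petri nets\\ with strong semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether one can decide that two time Petri nets have the same partial order runs. The semantics is strong, intervals are closed, and transitions are identified by their names. In \{P,A\}-Time Petri nets (\{P,A\}-TPN), only runs without dead tokens or dead arcs are counted. Boucheneb and Barkaoui have shown that the interleavings of concurrent transitions lead to a convex union of contracted state classes in \{P,A\}-TPN, unlike in T-TPN. We show that the two families also differ in what is decidable. For \{P,A\}-TPN with safe underlying nets, inclusion and equality of partial order languages are PSPACE-complete, both for finite runs and for infinite time-divergent runs. For T-TPN these problems are undecidable, even for two safe nets that differ in a single bound. For arbitrary, possibly unbounded, \{P,A\}-TPN with multiple-server semantics, it is decidable whether every untimed execution leading to a given marking has a firable interleaving. Once the infinite upper bounds are specified, the values of the other bounds for which this holds form a computable polyhedral cone.
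\end{abstract}

\section{Introduction}

Time Petri nets attach intervals to places (P-TPN), to transitions (T-TPN) or to input arcs (A-TPN). Under the strong semantics, upper bounds are deadlines. Time then constrains the order of transitions that are causally unrelated, and a small change in the intervals may change the firing sequences completely. Such a change is often harmless. The reachable markings, and all properties that are insensitive to interleaving, depend only on the \emph{partial order language} of the net, which is the set of causal orders of its runs. Two nets, or a net and its specification, should therefore be compared up to interleaving.

In \cite{BR08}, the authors have compared the three models with respect to timed bisimilarity and found A-TPN to be the most expressive. In \cite{BB10}, Boucheneb and Barkaoui have shown that \{P,A\}-TPN also behave better under interleaving: the contracted state classes reached by the interleavings of a set of concurrent transitions have a convex union. The same holds for the zones of networks of timed automata \cite{BBM06,GHSW19}, but not for T-TPN \cite{BB13}. They conclude that the choice of a model should weigh ease of modeling against the complexity of verification, and they observe that translating a T-TPN into an A-TPN might cost what convexity gains. The classical problems do not reveal such a difference in complexity, since reachability in safe nets is PSPACE-complete for all three models.

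Comparison up to interleaving does reveal one. For untimed safe nets, this comparison is decidable \cite{JM96}. For time Petri nets, it is not enough that the state class graph is finite. The language of that graph is not closed under interleaving, and inclusion between the closures of regular languages under partial commutation is undecidable in general \cite{AH89}. Call an execution of the underlying untimed net \emph{schedulable} if at least one of its interleavings is firable. Throughout, ``safe'' refers to the underlying net, no token or arc may die, and time diverges in infinite runs. This paper establishes the following.
\begin{itemize}
\item For a safe \{P,A\}-TPN and a regular or $\omega$-regular language $K$, one can decide in polynomial space whether all words of $K$ are schedulable. The bounds for which this holds are described by a computable finite system of linear inequalities (Theorems \ref{th:fin} and \ref{th:inf}).
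\item Inclusion and equality of the partial order languages of safe \{P,A\}-TPN are PSPACE-complete, for finite and for infinite runs. The net on the left of an inclusion may also be a safe T-TPN (Theorem \ref{th:incl}).
\item For finite executions, decidability and the computation of the admissible bounds extend to unbounded \{P,A\}-TPN with multiple-server semantics, and to all Petri net languages $K$ (Theorem \ref{th:unb}).
\item For safe T-TPN, inclusion and equality are undecidable (Theorem \ref{th:T}). Schedulability of all words of a regular language is undecidable for one fixed safe free-choice T-TPN (Theorem \ref{th:FC}). Hence no finite-state recoding reduces schedulability in that net to schedulability in a safe A-TPN (Corollary \ref{cor}).
\end{itemize}

The closest earlier results concern a single behavior or finitely many. In \cite{AL00}, the authors have characterized the valid timings of one process of a T-TPN. In \cite{TVP03}, weak consistency asks that each scenario of a finite conditional temporal network have a timing. In \cite{ZR23}, Zorzenon and Raisch have shown that one can decide whether a P-time event graph has an infinite run. Their nets have no conflicts, so the constraints form one periodic graph. Their paths of infinite weight reappear as one of the obstructions in Proposition \ref{pr:inf}. For infinite families of timed scenarios, conformance is studied in \cite{AGMN15}, and the existence of \emph{one} consistent scenario is undecidable \cite{GMN09}. Reachability is undecidable for bounded time Petri nets with parametric bounds \cite{TLR09}, and so is coverability for unbounded timed-arc nets with age invariants \cite{JJM09}. Theorem \ref{th:unb} allows parameters and unboundedness together because it asks about \emph{all} executions.

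The positive results share one argument. The timings of all interleavings of an execution solve a single system of difference constraints, so a negative cycle proves that no interleaving is firable. Such a cycle can be written on the tokens as a charge that every firing conserves. It can then be guessed while the execution is read in any order, including orders that the timed net cannot follow.

Section 2 presents this argument and the results on safe \{P,A\}-TPN. Section 3 treats unsafe nets, and Section 4 treats T-TPN. Section 5 concludes.

\section{\{P,A\}-Time Petri Nets}

\subsection{Definition and behavior}

A \emph{net} is a tuple $U=(P,T,\Pre,\Post,M_0)$, where $P$ and $T$ are finite, $\Pre(t)$ and $\Post(t)$ are nonempty subsets of $P$, and $M_0\in\mathbb N^P$. It is \emph{safe} if no marking reachable in $U$, with time ignored, has two tokens in one place.

Tokens are individuals, as in the multiple-server semantics of \cite{BB10}. An \emph{execution} is a finite or infinite sequence $\sigma=e_1e_2\ldots$ of firings of $U$. A firing of $t$ consumes a specified token from each place of $\Pre(t)$ and creates a new token in each place of $\Post(t)$. A fictitious firing $e_0$ creates the initial tokens. We write $\src(x)$ and $\dst(x)$ for the firings that create and consume a token $x$. The \emph{word} of $\sigma$ is its sequence of transitions. In a safe net the word determines the execution, and we identify the two.

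The \emph{causal order} of $\sigma$ is the order on $e_1,e_2,\ldots$ generated by the pairs $(\src(x),\dst(x))$. An \emph{interleaving} of $\sigma$ is an enumeration of the same firings, as a sequence, that respects the causal order. It is again an execution.

A P-TPN gives each place $p$ an interval $Isp(p)$, and an A-TPN gives each input arc $(p,t)$ an interval $Isa(p,t)$. Intervals are closed and nonnegative, and upper bounds may be infinite. In decision problems, bounds are rational and written in binary. Under the strong semantics, time cannot pass an upper bound unless a token or an arc dies. In \cite{BB10}, this event is signaled by a special transition $Err$ and regarded as a flaw. We consider the runs without $Err$. They depend only on the following numbers:
\[
\begin{array}{lll}
\text{P-TPN:} & a_{pt}={\downarrow}Isp(p), & b_p={\uparrow}Isp(p),\\[2pt]
\text{A-TPN:} & a_{pt}={\downarrow}Isa(p,t), & b_p=\min\{{\uparrow}Isa(p,t)\mid p\in \Pre(t)\},
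\end{array}
\]
where $\min\emptyset=\infty$. We therefore write a \{P,A\}-TPN as $N=(U,a,b)$. An execution is \emph{firable} if it has dates $0=\theta(e_0)\le\theta(e_1)\le\ldots$ such that:
\begin{enumerate}
\item every token that a transition $t$ consumes from a place $p$ has age at least $a_{pt}$;
\item at no moment of the run is a token of a place $p$ older than $b_p$;
\item the dates tend to infinity if the execution is infinite.
\end{enumerate}
A finite run stops at its last firing. An execution is \emph{schedulable} if one of its interleavings is firable.

We use T-TPN only over safe nets. Each transition $t$ has an interval $[\alpha_t,\beta_t]$, and the clock of an enabled transition is the age of its youngest input token. This is the usual semantics for safe nets. Conditions 1 and 2 are replaced by the following: $t$ fires only when its clock is at least $\alpha_t$, and the clock of an enabled transition $t$ never exceeds $\beta_t$.

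For a safe net $N$ of any of the three kinds, $L(N)$ and $S(N)$ denote the sets of finite firable words and of finite schedulable words. The \emph{partial order language} $\PO(N)$ is the set of causal orders of the finite firable executions, labeled by transitions and taken up to isomorphism. The sets $L^\omega(N)$, $S^\omega(N)$ and $\PO^\omega(N)$ are defined in the same way from infinite executions.

When bounds are treated as unknowns, the set of places with $b_p=\infty$ is fixed, and the other coordinates of $(a,b)$ range over the nonnegative reals.

\subsection{Interleaving and colorings}

For a finite execution, add a fictitious last firing $e_*$ that consumes the remaining tokens. For a token $x$ of place $p$, put $b(x)=b_p$. Put $a(x)=a_{pt}$ if $x$ is consumed by a firing of $t$, and $a(x)=0$ if it is consumed by $e_*$. Consider the constraints
\begin{equation}\label{eq:dc}
a(x)\ \le\ \theta(\dst(x))-\theta(\src(x))\ \le\ b(x).
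\end{equation}
The next proposition is the convexity property of \cite{BB10,BBM06}, stated for arbitrary executions.

\begin{proposition}\label{pr:timing}
A finite execution of a \{P,A\}-TPN is schedulable iff the constraints \eqref{eq:dc} of all its tokens have a real solution. An infinite execution is schedulable iff every token $x$ that is never consumed has $b(x)=\infty$, and the constraints of the consumed tokens have a solution with $\theta(e_n)\to\infty$.
\end{proposition}

\begin{proof}
The dates of a firable interleaving satisfy these conditions, with $\theta(e_*)$ equal to the last date. Conversely, take a solution and translate it so that $\theta(e_0)=0$. Presets and postsets are nonempty and $a\ge0$. Hence $\theta(e_i)\ge0$ for all $i$, and $\theta(e_i)\le\theta(e_*)$ in the finite case. Sort the firings by date, breaking ties by index. In the infinite case this gives a sequence, since $\theta(e_n)\to\infty$. The result respects the causal order and is firable with the dates $\theta$.
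\end{proof}

The \emph{constraint graph} $G(\sigma)$ has the firings as vertices, including the fictitious ones. Each consumed token $x$ gives a backward edge $\dst(x)\to\src(x)$ of weight $-a(x)$. If $b(x)<\infty$, it also gives a forward edge $\src(x)\to\dst(x)$ of weight $b(x)$. The constraints \eqref{eq:dc} say that $\theta(e')-\theta(e)\le c$ for every edge $e\to e'$ of weight $c$.

A \emph{coloring} gives each token $x$ a color $(f(x),g(x))\in\{0,1\}^2$, with $f(x)=0$ if $b(x)=\infty$. The \emph{charge} of $x$ is $f(x)-g(x)$. The \emph{cost} of a consumed token is $f(x)b(x)-g(x)a(x)$, where $0\cdot\infty=0$. The \emph{excess} $\mathit{exc}(e)$ of a firing is the total charge that it creates minus the total charge that it consumes.

Suppose that only finitely many tokens have a color other than $(0,0)$, and that all of these are consumed. Every solution $\theta$ of \eqref{eq:dc} then satisfies
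\begin{equation}\label{eq:dual}
\text{total cost}\ \ge\ \sum_x \bigl(f(x)-g(x)\bigr)\bigl(\theta(\dst(x))-\theta(\src(x))\bigr)\ =\ -\sum_e \mathit{exc}(e)\,\theta(e).
\end{equation}
A simple path or simple cycle of $G(\sigma)$ defines such a coloring: $f(x)$ and $g(x)$ indicate whether it uses the forward and the backward edge of $x$. The total cost is the weight of the path or cycle. The excess of a vertex is its out-degree minus its in-degree in the path or cycle.

A coloring of $e_1\ldots e_n$ is \emph{conservative} if $\mathit{exc}(e_i)=0$ for $0\le i\le n$. All excesses sum to zero, so $\mathit{exc}(e_*)=0$ as well.

\begin{proposition}\label{pr:color}
A finite execution of a \{P,A\}-TPN is not schedulable iff it has a conservative coloring of negative total cost.
\end{proposition}

\begin{proof}
By \eqref{eq:dual}, such a coloring excludes any solution of \eqref{eq:dc}. Conversely, a finite system of difference constraints without a solution has a simple cycle of negative weight. The coloring defined by this cycle is conservative.
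\end{proof}

As an example, take two marked places $p_1,p_2$ with intervals $[a_1,b_1]$ and $[a_2,b_2]$, and a self-loop $t_i$ on each $p_i$. The word $(t_1t_2t_2)^n$ is schedulable iff the intervals $[na_1,(n+1)b_1]$ and $[2na_2,(2n+1)b_2]$ meet. All these words are therefore schedulable iff $a_1\le 2b_2$ and $2a_2\le b_1$. No finite set of words forces these two inequalities. They hold for the intervals $[2,2]$ and $[1,1]$, although $t_1t_2t_2$ itself is then not firable.

\subsection{Finite runs of safe nets}

In Theorems \ref{th:fin} and \ref{th:inf}, the automaton may be nondeterministic. It may also be \emph{succinct}: its states are bit strings, and Boolean circuits recognize its initial states, accepting states and transitions.

\begin{theorem}\label{th:fin}
Let $N=(U,a,b)$ be a safe \{P,A\}-TPN and let $K\subseteq T^*$ be given by a finite automaton. Whether $K\subseteq S(N)$ is decidable in polynomial space. The bounds $(a,b)$ for which it holds are the solutions of a computable finite system of linear inequalities.
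\end{theorem}

\begin{proof}
First check that every word of $K$ is an execution of $U$, by searching the product of the automaton with the marking graph. If this check fails, the inclusion fails for all bounds.

Otherwise, build a weighted graph $H_0$. A vertex is a state of the automaton together with a marking whose tokens are colored. Start vertices consist of an initial state and a coloring of $M_0$ of total charge zero. An edge reads a transition, fires it, and colors the new tokens so that the excess is zero. Its weight is the cost of the consumed tokens. Each vertex with an accepting state also has an edge to a terminal vertex, weighted by the cost of consuming the remaining tokens by $e_*$.

The walks from a start vertex to the terminal vertex describe exactly the conservative colorings of the words of $K$, and their weights are the total costs. Delete the vertices that lie on no such walk. By Proposition \ref{pr:color}, $K\subseteq S(N)$ iff all these walks have nonnegative weight. Equivalently, all simple cycles, and all simple paths from a start vertex to the terminal vertex, have nonnegative weight. This is a finite system of linear inequalities in $(a,b)$.

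Vertices have polynomial size, and the weight of a walk of length at most $|H_0|$ has polynomially many bits. A violation can thus be guessed edge by edge in polynomial space. Savitch's theorem completes the proof.
\end{proof}

\subsection{Infinite runs of safe nets}

An infinite execution may be unschedulable even though its constraint graph has no negative cycle. Later firings may push the date of one firing to infinity, or infinitely many firings may be confined to a bounded time. The next proposition lists all obstructions.

\begin{proposition}\label{pr:inf}
An infinite execution $\sigma$ of a \{P,A\}-TPN is schedulable iff none of the following holds:
\begin{enumerate}
\item[(i)] some token $x$ with $b(x)<\infty$ is never consumed;
\item[(ii)] $G(\sigma)$ has a negative cycle;
\item[(iii)] for some firing $s$, the weights of the simple paths from $s$ to $e_0$ are unbounded below;
\item[(iv)] for some firing $s$ and some constant $C$, infinitely many firings are reached from $s$ by simple paths of weight at most $C$.
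\end{enumerate}
\end{proposition}

\begin{proof}
If $\theta$ is a solution, a path from $s$ to $r$ has weight at least $\theta(r)-\theta(s)$. By Proposition \ref{pr:timing}, each of the four conditions therefore prevents schedulability.

Suppose that none holds. Let $d(e,e')$ be the infimum of the weights of the walks from $e$ to $e'$. Since (ii) fails, simple paths give the same infimum. Every firing reaches $e_0$ along backward edges. Since (iii) fails, $\theta_0(e)=-d(e,e_0)$ is finite and nonnegative. It solves \eqref{eq:dc} by the triangle inequality. Define
\[
\theta(e)=\inf_{k\ge0}\ \bigl(k+\theta_0(e_k)+d(e_k,e)\bigr).
\]
The term of index $k$ is at least $k+\theta_0(e)\ge k$, and it is finite when $e=e_k$. So $\theta$ is finite, and it solves \eqref{eq:dc} by the triangle inequality. If $\theta(e)<C$, then $d(e_k,e)<C$ for some $k<C$. Since (iv) fails, this happens for only finitely many $e$. Hence $\theta(e_n)\to\infty$, and Proposition \ref{pr:timing} applies.
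\end{proof}

\begin{theorem}\label{th:inf}
Let $N=(U,a,b)$ be a safe \{P,A\}-TPN and let $K\subseteq T^\omega$ be given by a B\"uchi automaton. Whether $K\subseteq S^\omega(N)$ is decidable in polynomial space. The bounds $(a,b)$ for which it holds are the solutions of a computable finite system of strict and non-strict linear inequalities.
\end{theorem}

\begin{proof}
Two checks do not depend on the finite bounds: that every word of $K$ is an execution, and that no word of $K$ satisfies (i). Both are B\"uchi emptiness tests on a product with the marking graph. Assume that both succeed.

Condition (ii) is handled by the graph $H_0$ of Theorem \ref{th:fin}, with different terminal edges. They now have weight zero, and they leave the vertices in which all tokens have color $(0,0)$ and the automaton state has an accepting continuation. It remains to handle (iii) and (iv), each of which involves infinitely many paths.

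\smallskip\noindent\emph{Step 1: an automaton for paths.}
Let $\mathcal C$ be the following finite nondeterministic automaton with costs. It reads an execution and colors the tokens as they are created. It may declare one firing to be the \emph{source} and one to be the \emph{sink}; the firing $e_0$ is handled by the choice of the initial state. It requires
\[
\mathit{exc}(e)=[e\text{ is the source}]-[e\text{ is the sink}]
\]
at every firing $e$. A move costs as much as the tokens that it consumes. A state consists of the colored marking and two flags recording the declarations. It is \emph{closed} if both declarations have been made and all tokens present have color $(0,0)$.

A simple path from $s$ to $r$ gives a run of $\mathcal C$ on every sufficiently long prefix. This run ends in a closed state, and its cost is the weight of the path. Conversely, by \eqref{eq:dual}, a run with source $s$ and sink $r$ that ends in a closed state costs at least $\theta(r)-\theta(s)$, for every solution $\theta$.

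\smallskip\noindent\emph{Step 2: arranging the paths along one run.}
A \emph{comb} on $\sigma$ consists of an infinite run $\pi$ of $\mathcal C$, positions $n_1\le m_1\le n_2\le m_2\le\ldots$ tending to infinity, and finite runs $\pi_1,\pi_2,\ldots$. The run $\pi_i$ reads the first $m_i$ letters, agrees with $\pi$ up to position $n_i$, and ends in a closed state. The run $\pi$ has declared its source $s$ by position $n_1$. Let $\kappa_i$ be the cost of $\pi_i$. We use two types of comb.
\begin{itemize}
\item In type I, the sink of $\pi$ is $e_0$. The comb is \emph{bad} if $\liminf\kappa_i=-\infty$.
\item In type II, $\pi$ never declares a sink. The comb is \emph{bad} if $\liminf\kappa_i<\infty$.
\end{itemize}
A schedulable execution has no bad comb. Indeed, in type I we have $\kappa_i\ge\theta(e_0)-\theta(s)$. In type II the sink $r_i$ of $\pi_i$ comes after position $n_i$, so $\kappa_i\ge\theta(r_i)-\theta(s)\to\infty$.

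Conversely, (iii) and (iv) each give a bad comb. For (iii), take simple paths from $s$ to $e_0$ whose weights tend to $-\infty$. For (iv), take simple paths from $s$ of weight at most $C$ whose last vertices have indices tending to infinity. View the $j$th path as a run of length at least $j$ that ends in a closed state. There are finitely many runs of each length. By K\"onig's lemma, a subsequence converges to an infinite run $\pi$, meaning that for each $n$ almost all its members agree with $\pi$ up to position $n$. In case (iv), $\pi$ declares no sink. Choose $n_1$ beyond $s$. Given $n_i$, choose as $\pi_i$ a further member of the subsequence that agrees with $\pi$ up to $n_i$, let $m_i$ be its length, and put $n_{i+1}=m_i+1$. This is a bad comb.

It therefore suffices to decide, for each type, whether some word of $K$ has a bad comb.

\smallskip\noindent\emph{Step 3: a finite graph for combs.}
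Fix the type. The vertices of a graph $H$ are tuples $(q,z,z',\varepsilon)$. Here $q$ is a state of the B\"uchi automaton, and $z$ is a state of $\mathcal C$ that follows $\pi$ and obeys the rule of the type about the sink. The component $z'$ is either $\bot$ or a state of $\mathcal C$ that follows the current $\pi_i$. Finally, $\varepsilon$ is a bit. In a start vertex, $q$ and $z$ are initial, $z'=\bot$ and $\varepsilon=0$. There are three kinds of edges.
\begin{itemize}
\item A \emph{read} edge advances $q$, $z$ and, if it is present, $z'$ on the same letter. It sets $\varepsilon$ to $1$ if the new $q$ is accepting.
\item A \emph{copy} edge sets $z'$ to $z$. It requires that $z'=\bot$ and that $z$ has declared its source.
\item A \emph{report} edge sets $z'$ to $\bot$ and $\varepsilon$ to $0$. It requires that $z'$ is closed and $\varepsilon=1$.
\end{itemize}
Each edge has two weights. On a read edge, $\mu$ is the cost of the move of $z$, and $\nu$ is the cost of the move of $z'$, or equals $\mu$ if $z'=\bot$. Both weights are zero on the other edges.

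An infinite walk from a start vertex with infinitely many reports describes a word of $K$ and a comb on it. Cut the walk after each report into segments $\gamma_1,\gamma_2,\ldots$. Then
\begin{equation}\label{eq:kappa}
\kappa_i=\mu(\gamma_1\ldots\gamma_{i-1})+\nu(\gamma_i).
\end{equation}
Conversely, take a bad comb on a word of $K$ and an accepting run on that word. Keep a subsequence of the $\pi_i$ that realizes the lower limit, sparse enough that an accepting state is entered before each report and after the previous one. The resulting comb is still bad and is described by such a walk.

\smallskip\noindent\emph{Step 4: the criterion.}
We claim that a bad comb exists iff some reachable strongly connected component $Z$ of $H$ contains a report edge and one of the following:
\begin{enumerate}
\item[(a)] a simple cycle with $\mu<0$;
\item[(b)] a simple cycle with no report edge and $\nu<0$;
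\item[(c)] in type II only, a simple cycle with a report edge and $\mu\le0$.
\end{enumerate}
In case (a), repeating the cycle gives a closed walk with a report and $\mu<0$. Following this closed walk forever gives $\kappa_i\to-\infty$, by \eqref{eq:kappa}. In case (c), following the cycle forever keeps $\kappa_i$ bounded above. In case (b), travel forever between the cycle and a report edge. On the $j$th visit to the cycle, repeat it until the value $\kappa$ of the next report is at most $-j$. This is possible because all the repetitions lie in one segment.

For the converse, take a walk with infinitely many reports. It eventually stays in one component $Z$, which contains a report edge. Every finite walk in $Z$ decomposes into a simple path and simple cycles. If (a) and (b) fail, both terms of \eqref{eq:kappa} are therefore bounded below, and a comb of type I is not bad. In type II, suppose that (c) fails too. Then, for some $\eta>0$, every simple cycle of $Z$ with a report has $\mu\ge\eta$. A simple path or cycle has at most $|H|$ edges, so the number of these cycles in the decomposition grows without bound with the number of reports. Hence $\mu(\gamma_1\ldots\gamma_{i-1})\to\infty$, so $\kappa_i\to\infty$ and the comb is not bad. This proves the claim.

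The graph $H$ does not depend on the finite bounds, and its weights are linear in them. The absence of (a), (b) and (c) is thus a finite system of linear inequalities. For given bounds, it is enough to guess closed walks of length at most $|H|$ in place of simple cycles, since such a walk decomposes into simple cycles of which one satisfies (a), (b) or (c). These guesses and the reachability tests take polynomial space.
\end{proof}

The sizes of $H_0$ and $H$ do not depend on the magnitude of the bounds. Also, in each inequality obtained from a path or a cycle, the $b_p$ occur with nonnegative coefficients. Substituting $b_p=\min_t{\uparrow}Isa(p,t)$ therefore gives a finite conjunction of linear inequalities in the original bounds of an A-TPN.

\subsection{Inclusion and equivalence of safe nets}

\begin{theorem}\label{th:incl}
Let $N$ be a safe \{P,A\}-TPN, and let $N'$ be a safe P-TPN, A-TPN or T-TPN with the same transition names. Each of the problems
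\[
\PO(N')\subseteq\PO(N)\qquad\text{and}\qquad \PO^\omega(N')\subseteq\PO^\omega(N)
\]
is PSPACE-complete. So are the two equality problems when $N'$ is also a \{P,A\}-TPN. Hardness holds for two P-TPN with the same underlying net.
\end{theorem}

\begin{proof}
We first give succinct automata for $L(N')$ and $L^\omega(N')$, by the classical restriction to integer dates \cite{Pop91}. Scale the bounds of $N'$ to integers, and let $c$ exceed all the finite ones. For a fixed word, the conditions on dates are non-strict difference constraints with integer constants. Rounding all dates down preserves these constraints and preserves divergence. A state of the automaton records the marking, the ages of the tokens and the last delay, with ages and delay truncated at $c$. A move is a permitted delay in $\{0,\ldots,c\}$ followed by a firing. For finite words, all states accept. For infinite words, the accepting states are those with a positive last delay.

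Next, $\PO(N')\subseteq\PO(N)$ holds iff
\begin{enumerate}
\item $L(N')\subseteq S(N)$, and
\item the two nets induce the same causal order on the positions of each word of $L(N')$.
\end{enumerate}
These conditions are clearly sufficient. Conversely, let $w\in L(N')$, and suppose that its causal order in $N'$ is isomorphic to that of a firable execution of $N$. Transporting the enumeration $w$ along the isomorphism gives an interleaving of this execution whose word is $w$. As $N$ is safe, it is the only execution of $N$ with this word, and both conditions follow. The same argument applies to infinite words.

Theorems \ref{th:fin} and \ref{th:inf} decide condition 1. To refute condition 2, guess a word and one of its positions. In each net, keep track of the tokens that causally descend from this position. Look for a later firing that consumes such a token in exactly one of the nets. This takes polynomial space.

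For hardness, we use the PSPACE-complete problem of deciding whether a given place $z$ of a safe net can be marked \cite{CEP95}. Presets and postsets can be made nonempty by a marked self-loop place. Add a marked place $o$, empty places $p,q,r$, and transitions
\[
t_1:\{z,o\}\to\{p,q\},\qquad t_2:\{p,q\}\to\{r\},\qquad t_3:\{r\}\to\{r\}.
\]
The net remains safe. In $N'$, all intervals are $[0,\infty)$. The net $N$ differs only by $Isp(p)=[0,0]$ and $Isp(q)=[1,1]$. If $z$ cannot be marked, the two nets have the same runs. Otherwise $N'$ has a finite and an infinite run containing $t_2$, whereas $N$ never fires $t_2$.
\end{proof}

\section{Unsafe \{P,A\}-Time Petri Nets}

Propositions \ref{pr:timing} and \ref{pr:color} do not assume safety. For an unbounded net, the graph $H_0$ becomes a vector addition system with states (VASS), and we need to compute all homogeneous linear inequalities that hold on a part of its reachability set.

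A \emph{section} is a set $X\subseteq\mathbb N^d$ obtained as follows. Take the configurations of a VASS that are reachable from a given configuration, keep those with a given state and given values of some counters, and project onto the other counters. For a finite set $F\subseteq\mathbb N^d$, let $\mathbb N(F)$ be the set of its linear combinations with coefficients in $\mathbb N$. We use two published results.
\begin{enumerate}
\item[(R1)] Reachability in VASS is decidable \cite{Mayr84}. Hence one can decide whether a section meets a given semilinear set.
\item[(R2)] Given a section $X$, one can compute finitely many linear sets $L_j=c_j+\mathbb N(F_j)\subseteq\mathbb N^d$ that cover $X$ and have the following property. If $w$ is a combination of all vectors of $F_j$ with positive integer coefficients, then $c_j+nw\in X$ for all sufficiently large $n$. This is contained in \cite[Definitions V.1 and V.3, Theorem VI.4]{GCL25}.
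\end{enumerate}

\begin{proposition}\label{pr:cone}
Given a section $X\subseteq\mathbb N^d$, one can compute a finite set $V\subseteq\mathbb N^d$ such that a real linear form is nonnegative on $X$ iff it is nonnegative on $V$.
\end{proposition}

\begin{proof}
Compute the sets $L_j$ of (R2). For each $j$, start from $Y_j=\emptyset$. While $X$ meets the semilinear set $L_j\setminus(Y_j+\mathbb N(F_j))$, find a common point by enumerating runs and add it to $Y_j$. The test is effective by (R1).

This loop stops. Write each added point as $c_j+\sum_{v\in F_j}n_vv$. If there were infinitely many, Dickson's lemma would give an earlier and a later point whose coefficient vectors are in increasing order. The later point would then already belong to $Y_j+\mathbb N(F_j)$.

Let $V=\bigcup_j(Y_j\cup F_j)$. Since $X\subseteq\bigcup_j(Y_j+\mathbb N(F_j))$, a form that is nonnegative on $V$ is nonnegative on $X$. Conversely, let $\ell$ be nonnegative on $X$. It is nonnegative on $Y_j\subseteq X$. For $v\in F_j$ and $m\in\mathbb N$, put $w=mv+\sum_{v'\in F_j}v'$. By (R2), $\ell(c_j+nw)\ge0$ for all large $n$, so $\ell(w)\ge0$. Letting $m$ grow gives $\ell(v)\ge0$.
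\end{proof}

A \emph{Petri net language} is the language of a labeled Petri net with a final marking, silent transitions being allowed. Examples are the regular languages and the set of words that lead $U$ to a given marking. In an unsafe net, one word may have several executions, according to the tokens chosen. The next theorem concerns all of them.

\begin{theorem}\label{th:unb}
Let $U$ be any net, and let $K\subseteq T^*$ be a Petri net language. Fix the set of places with $b_p=\infty$. The bounds $(a,b)$ for which every execution with word in $K$ is schedulable in $(U,a,b)$ form a polyhedral cone, and a finite system of integer inequalities defining it is computable. Deciding the property for given $U$, $K$ and rational bounds is Ackermann-complete, already when $K$ is the set of words leading $U$ to a given marking.
\end{theorem}

\begin{proof}
Build a VASS with one counter for each pair of a place and a color permitted in that place. It also has the places of the net that accepts $K$, a counter $A_{pt}$ for each input arc, and a counter $B_p$ for each place with $b_p<\infty$. It works in three phases.
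\begin{enumerate}
\item It chooses a coloring of $M_0$ of total charge zero.
\item It simulates firings of $U$ on colored tokens with zero excess, while the net for $K$ reads the same transitions. When $t$ consumes from $p$ a token of color $(f,g)$, it adds $f$ to $B_p$ and $g$ to $A_{pt}$.
\item It removes the remaining colored tokens one at a time. A token of color $(f,g)$ in $p$ adds $f$ to $B_p$.
\end{enumerate}
Let $X$ be the set of values $(A,B)$ reached in the third phase with no colored token left and with the net for $K$ in its final marking. This is a section.

Every conservative coloring of an execution with word in $K$ gives such a run. Conversely, such a run gives an execution and a conservative coloring, by choosing at each firing any tokens of the required colors. In both directions the total cost is
\[
\ell_{a,b}(A,B)=\sum_p b_pB_p-\sum_{(p,t)}a_{pt}A_{pt}.
\]
By Proposition \ref{pr:color}, the property holds iff $\ell_{a,b}$ is nonnegative on $X$. By Proposition \ref{pr:cone}, this is the finite system $\ell_{a,b}(v)\ge0$, $v\in V$.

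For given bounds, the property fails iff $X$ meets the semilinear set $\{\ell_{a,b}<0\}$. This is an elementary reduction to VASS reachability, which is Ackermann-complete \cite{LS19,CO21,Ler21}.

For hardness, take a reachability instance with target marking $M$. We may assume that its arcs have weight one and that its presets and postsets are nonempty. Give its places the interval $[0,\infty)$. Add marked places $p$ and $q$ with intervals $[0,0]$ and $[1,1]$, and a transition from $\{p,q\}$ to a new place $r$. No execution containing this transition is schedulable. So all executions leading to $M+r$ are schedulable iff $M$ is unreachable.
\end{proof}

\section{T-Time Petri Nets}

Suppose that, in a safe T-TPN, every transition with several input places has an infinite upper bound. The net then has the same runs as the A-TPN with $Isa(p,t)=[\alpha_t,\beta_t]$, and Section 2 applies. A finite upper bound on a synchronization is different. It is measured from the \emph{last} input token to arrive, and so gives a disjunction of difference constraints. This is the source of non-convexity identified in \cite{BB10}. We show that it also causes undecidability.

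\subsection{Inclusion and equivalence of T-TPN}

The following proof adapts the use of Post's correspondence problem for trace languages and partial order logics \cite{AH89,AP99}.

\begin{theorem}\label{th:T}
Given two safe T-TPN $N$ and $N'$ that differ only in the lower bound of one transition, it is undecidable whether $\PO(N')\subseteq\PO(N)$, and whether $\PO(N')=\PO(N)$. The same holds for $\PO^\omega$.
\end{theorem}

\begin{proof}
Let $h_A,h_B:I^*\to\Sigma^*$ be an instance of Post's problem, with $I$, $\Sigma$ and $\{\#\}$ pairwise disjoint. The \emph{$1$-symbols} are the elements of $I\cup\{\#\}$, and the \emph{$2$-symbols} are those of $\Sigma\cup\{\#\}$.

\smallskip\noindent\emph{Construction.}
The net has four sequential components, each with one token. All their transitions have the interval $[1,\infty)$.
\begin{itemize}
\item $A$ is a finite automaton that reads a word $i_1h_A(i_1)\ldots i_nh_A(i_n)\#$ with $n\ge1$, one symbol per move, and then makes one more move to its unique final state. No move enters its initial state or leaves its final state. For $k=1,2$, each non-final state records the parity of the number of $k$-symbols read, and the last $k$-symbol if there is one.
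\item $B$ is built in the same way from $h_B$.
\item $D$ is a chain $d_0\to d_1\to d_2\to d_3\to d_4$.
\item $W$ is a chain $w_0\to w_1\to w_2$.
\end{itemize}
Complete paths of $A$ and $B$ \emph{match} if they have the same sequence of $1$-symbols and the same sequence of $2$-symbols. Matching paths exist iff the instance has a solution.

A global state of the four components is \emph{allowed} if at least one of the following holds:
\begin{enumerate}
\item[(1)] $W=w_2$;
\item[(2)] $A$ and $B$ are both final;
\item[(3)] $W=w_0$, and either $D=d_0$ or $A$ and $B$ are both initial;
\item[(4)] for some $k\in\{1,2\}$, we have $D=d_{2k}$, the states of $A$ and $B$ are non-final and have equal $k$-parities, and either $W=w_0$ or their last $k$-symbols exist and differ.
\end{enumerate}
For each global state that is not allowed, add a transition with interval $[0,0]$ from its four places to a sink place. Such a state cannot last for a positive time. Add a transition with interval $[6,6]$ from the final places of $A$ and $B$ to the sink place. Finally, add a transition $\fin$ from the final places of the four components to a new place, and a self-loop with interval $[1,\infty)$ on that place. The interval of $\fin$ is $[6,\infty)$ in $N$ and $[0,\infty)$ in $N'$. The underlying net is safe.

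Every run of $N$ is a run of $N'$, and the runs without $\fin$ are the same in both nets. An execution with $\fin$ contains no transition to the sink place. It consists of complete paths of the four components, then $\fin$, then finitely or infinitely many firings of the self-loop.

In $N'$, every such execution is schedulable. Run $A$ and $B$ to the end, as allowed by (3). Make the six moves of $D$ and $W$ in six time units, as allowed by (2), and fire $\fin$ at once. It remains to show that the execution is schedulable in $N$ iff its paths of $A$ and $B$ do not match.

\smallskip\noindent\emph{Paths that do not match are schedulable in $N$.}
For some $k$, the two sequences of $k$-symbols differ. Each ends with its only $\#$, so they differ at a position $n$ that both have. Perform the following steps at successive integer dates. Move $D$ to $d_{2k}$, as allowed by (3). Advance $A$ and $B$ until each has read $n$ $k$-symbols, reading the $k$-symbols simultaneously and the other symbols separately. Then move $W$ to $w_1$. All the states so reached are allowed by (4). Move $W$ to $w_2$, after which every state is allowed. Complete $D$, and then complete $A$ and $B$. Wait six time units and fire $\fin$.

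\smallskip\noindent\emph{Paths that are schedulable in $N$ do not match.}
Take a run of $N$ containing $\fin$, and let $\tau$ be the date from which $A$ and $B$ are both final. The transition $\fin$ fires no later than $\tau+6$, and at least six units after $w_2$ is reached. So $w_2$ is reached no later than $\tau$.

Consider the successive global states that last for a positive time. All are allowed, and the first is the initial state. Each component makes at most one move from one of them to the next. One of them, say $\Gamma$, has $W=w_1$. It occurs before $\tau$, so it satisfies (4) for some $k$, with different last $k$-symbols.

Among these states up to $\Gamma$, those in which $A$ and $B$ are not both initial form a final block. In this block, (1) and (2) fail, so $D\in\{d_0,d_2,d_4\}$. Since $D$ advances by at most one step at a time, it equals $d_{2k}$ throughout the block. Hence (4) holds throughout the block. The difference between the numbers of $k$-symbols read by $A$ and $B$ is thus even in every state up to $\Gamma$. It starts at zero and changes by at most one at a time, so it is zero in $\Gamma$. The two sequences of $k$-symbols therefore differ at a common position.

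Each of the four relations in the statement thus holds iff the instance has no solution.
\end{proof}

\subsection{Free-choice T-TPN and translation into A-TPN}

The preceding construction uses conflicts between synchronizing transitions. For the problem of Theorem \ref{th:fin}, synchronization without such conflicts is enough. A net is \emph{free-choice} if any two distinct transitions that share an input place have no other input place. The proof below encodes a counter by two quantities that move in opposite directions, an idea from undecidability proofs for max-plus automata \cite{Krob94,ABK11}.

\begin{theorem}\label{th:FC}
There is a safe free-choice T-TPN $N_0$, with intervals $[0,0]$ and $[1,1]$ only, for which it is undecidable whether a given regular language is included in $S(N_0)$.
\end{theorem}

\begin{proof}
Consider three counters $c_1,c_2,c_3$ over $\mathbb Z$, initially zero, with operations $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{zero}_i$. A sequence of operations is \emph{correct} if $c_i=0$ at each occurrence of $\mathit{zero}_i$, and all counters are zero at the end. It is undecidable whether a regular set $\mathcal R$ contains a correct sequence. To see this, take a two-counter Minsky machine that empties its counters before halting, and replace each decrement of a positive counter $c_i$ by
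\[
(\mathit{dec}_i\,\mathit{inc}_3)^*\ \mathit{dec}_i\ \mathit{zero}_i\ (\mathit{inc}_i\,\mathit{dec}_3)^*\ \mathit{zero}_3 .
\]
Starting from $c_3=0$, these tests can be passed iff $c_i\ge1$, and the effect is to decrement $c_i$.

The net $N_0$ has seven components $x_1,y_1,x_2,y_2,x_3,y_3,r$. Each component $z$ has a marked place $\mathit{idle}_z$. Three transitions with interval $[0,0]$ lead from it to $\mathit{wait}_z$, $\mathit{stop}_z$ and $\mathit{test}_z$ respectively, the last being omitted for $z=r$. A transition with interval $[1,1]$ leads from $\mathit{wait}_z$ back to $\mathit{idle}_z$. We call this round trip a \emph{tick} of $z$. For each $i$, a transition $j_i$ with interval $[0,0]$ leads from the test places of $x_i$ and $y_i$ to their idle places. A transition $J$ with interval $[0,0]$ leads from the six stop places of the $x_i$ and $y_i$ to a sink place. The net is safe and free-choice.

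Encode a sequence $u$ of operations by a word $\widehat u$ as follows.
\begin{itemize}
\item For $\mathit{inc}_i$, the component $x_i$ ticks twice, $y_i$ does not tick, and the five others tick once. For $\mathit{dec}_i$, exchange $x_i$ and $y_i$.
\item For $\mathit{zero}_i$, the components $x_i$ and $y_i$ move to their test places, and $j_i$ fires.
\item After the last operation, $r$ ticks once more and all seven components move to their stop places. The transition $J$ does not fire.
\end{itemize}
The set $K=\{\widehat u\mid u\in\mathcal R\}$ is effectively regular.

All intervals are points, so the date of each firing of $\widehat u$ is forced. Let $X_i$, $Y_i$ and $R$ be the creation dates of the idle tokens of $x_i$, $y_i$ and $r$ after a prefix of $u$. As long as all tests are correct, $X_i=R+c_i$ and $Y_i=R-c_i$. The quantity $X_i+Y_i-2R$ starts at zero. It changes only at $\mathit{zero}_i$, which replaces $X_i$ and $Y_i$ by their maximum and so adds $|X_i-Y_i|$. The first incorrect test thus makes one of these quantities positive for good. Let $E=\max_i\max(X_i,Y_i)$ after the last operation. Since dates are integers, $E=R$ if $u$ is correct, and $E\ge R+1$ otherwise.

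Sort the firings by their forced dates, breaking ties by index. The tokens of idle and wait places are consumed at their deadlines, and each $j_i$ fires at the date when it becomes enabled. The only other deadline is that of $J$, which becomes enabled at date $E$ and stops time there. The last firing has date $\max(E,R+1)$. Hence $\widehat u$ is schedulable iff $R+1\le E$, that is, iff $u$ is not correct. So $K\subseteq S(N_0)$ iff $\mathcal R$ contains no correct sequence.
\end{proof}

\begin{corollary}\label{cor}
There is no pair of a safe \{P,A\}-TPN $N$ and a function $\varphi$, computed by a finite-state transducer and defined on all finite executions of $N_0$, such that $w\in S(N_0)$ iff $\varphi(w)\in S(N)$.
\end{corollary}

\begin{proof}
For the languages $K$ of the preceding proof, $\varphi(K)$ would be effectively regular. Theorem \ref{th:fin} would then decide $\varphi(K)\subseteq S(N)$, and hence $K\subseteq S(N_0)$.
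\end{proof}

The corollary puts no limit on the number of places and transitions of $N$. It is consistent with the translations of \cite{BR08}, which preserve timed bisimilarity. They need not represent all interleavings of an execution by the interleavings of one execution without dead arcs.

\section{Conclusion}

We have compared time Petri nets up to interleaving. For safe nets, inclusion and equality of partial order languages are PSPACE-complete in \{P,A\}-TPN and undecidable in T-TPN. This makes precise the trade-off between models raised in \cite{BB10}: the advantage of \{P,A\}-TPN affects what can be decided, and it cannot be transferred to T-TPN by a finite-state recoding of executions. The property that we use is that the constraints of an execution are linear in the dates and the bounds together. Convexity for fixed bounds would not be enough, since every execution of the net $N_0$ has at most one timing. The same linearity yields all bounds under which a Petri net language of finite executions is schedulable, even in unbounded nets.

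The positive results do not cover runs in which tokens or arcs die, nor comparisons in which several transitions of the right-hand net share a label. We also leave open whether Theorem \ref{th:inf} extends to the infinite executions of unbounded nets.

\end{document}
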